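# Globally Optimal Greedy Sparsity-Constrained Optimization for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for greedy minimization of a general cost over $s$-sparse vectors assume restricted convexity and smoothness, and they lose a condition-dependent factor in sparsity or in objective value. We show that for Gaussian designs with $s=o(p)$ neither the assumptions nor the loss is necessary. Let $A$ be an $n\times p$ Gaussian matrix, $F$ any $1$-Lipschitz function, and $L=\log(p/s)$. The minimum of $F(Ax)$ over $s$-sparse unit vectors equals the quantile of $F$ under the Gaussian measure at level $\Phi(-\sqrt{2sL})$, up to an error $O(\sqrt{s/L}\,\log L)$. The error does not depend on $n$, and its order is sharp. A one-pass greedy algorithm, Smoothed Support Pursuit (SmoSP), attains the global minimum to the same accuracy with at most $s$ nonzero entries. It runs in polynomial time for every convex cost and for every separable cost, convex or not. For labels generated by a sparse parameter, we determine the optimal empirical risk under any Lipschitz loss and attain it whenever the parameter can be found by screening. As an example we treat sparse logistic regression, with and without $\ell_2$-regularization.

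## 1 Introduction

Selecting the best $s$ of $p$ features amounts to minimizing a cost function under a sparsity constraint. The problem is NP-hard even for the squared error (Natarajan, 1995), and in practice it is often attacked greedily. Bahmani, Raj, and Boufounos (2013) set the goal of a greedy method for cost functions of arbitrary form. Their Gradient Support Pursuit (GraSP) approaches the sparse optimum up to an error floor, provided the cost is convex and well conditioned on sparse subspaces. Their experiments compare the losses that different algorithms reach on Gaussian data, and these losses differ. Two questions remain: what is the true minimum, and can an efficient algorithm reach it?

We answer both questions for Gaussian designs, with no condition on curvature. There are about $e^{sL}$ supports, where $L=\log(p/s)$. Theorem 1 says that, for every Lipschitz cost, the best sparse combination of the columns is about as good as the best of $e^{sL}$ *independent* Gaussian vectors. It also says that a greedy algorithm finds such a combination. Sparse selection can lower a $1$-Lipschitz cost by as much as $\sqrt{2sL}$, and our error is a fraction $O(\log L/L)$ of that amount. Theorem 2 treats labels that depend on the design. It shows that once the underlying parameter is located, no further obstacle stands in the way of global optimization, even for nonconvex losses.

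The algorithm is greedy with respect to a smoothed cost, which measures the chance that a random completion of the current estimate would be good enough. That chance evolves as a martingale. An optional stopping argument shows that some step length multiplies it by nearly $p/s$ with probability somewhat larger than $s/p$. Hence one of $p/s$ fresh columns achieves this gain, whatever the shape of the cost.

### Notation

| Symbol | Description |
|---|---|
| $L,\ \Delta$ | $\log(p/s)$ and $\sqrt{s/L}\,\log L$ |
| $\mathcal S_s$ | unit vectors in $\mathbb R^p$ with at most $s$ nonzero entries |
| $\Vert\cdot\Vert$ | Euclidean norm, or operator norm |
| $v\vert_I$ | $v$ with the entries outside $I$ set to zero |
| $v_{[j]}$ | best $j$-term approximation of $v$ |
| $a_i,\ A_l$ | row $i$ and column $l$ of $A$ |
| $g,\ \Phi$ | standard Gaussian vector in $\mathbb R^n$; standard normal distribution function |
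| $v_+,\ u\circ v$ | entrywise positive part and product |
| $C$ | a constant that may change between occurrences; absolute in Theorem 1 and Appendix A |

### Paper Outline

Section 2 reviews earlier work. Section 3 presents the algorithm and the main theorems, which are proved in Appendices A and B. Section 4 applies them to logistic regression, and Section 5 concludes.

## 2 Background

### 2.1 Guarantees Under Restricted Curvature

The analysis of GraSP for smooth costs requires a restricted condition number of at most $(1+\sqrt3)/2$. Later work allows any condition number $K$ but relaxes the problem. The best $s$-sparse value can be matched with $O(K^2s)$ nonzero entries (Jain et al., 2014), or with $O(Ks)$ entries (Axiotis and Sviridenko, 2022). Under a small-set expansion hypothesis, no smaller power of $K$ is possible in the worst case (Lin et al., 2026). With exactly $s$ entries, forward selection obtains a $K$-dependent fraction of the optimal improvement (Elenberg et al., 2018). When $n\asymp sL$, all of these bounds lose a constant factor, even for the squared error with a Gaussian design. They do not apply to general Lipschitz costs.

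### 2.2 Random Designs

The closest earlier result comes from lossy compression. Venkataramanan, Sarkar, and Tatikonda (2014) showed that a greedy encoder for the sparse regression codes of Barron and Joseph attains the Gaussian distortion-rate function; see also Reeves and Venkataramanan (2026). This is the squared-error case of the phenomenon studied here. We borrow their device of taking one column from each of $s$ blocks, with unequal coefficients. Their selection rule and analysis are specific to the Euclidean residual.

Fan and Zhou (2016) determine the best spurious sparse fit for generalized linear and least absolute deviation models when $n$ is much larger than $s\log p$. General costs arise in projection pursuit (Bickel et al., 2018). For dense vectors, Montanari and Zhou (2024) compute the value reached by incremental message passing, which is expected to be optimal under a "no overlap gap" condition on the cost. Theorem 1 needs no such condition.

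Our limit is that of the random energy model (Derrida, 1981). Our potential is the one behind the Föllmer process (Föllmer, 1985; Lehec, 2013). Steering a diffusion by choosing among Gaussian candidates has been used in image compression (Theis et al., 2022; Ohayon et al., 2025). The main new ingredient is Lemma 1, which gives a nearly optimal greedy step from every state and for every cost.

## 3 Problem Formulation and the SmoSP Algorithm

Given $A\in\mathbb R^{n\times p}$ and a $1$-Lipschitz function $F:\mathbb R^n\to\mathbb R$, we consider
$$\min_{x\in\mathcal S_s}F(Ax).\tag{1}$$
Prescribing another norm for $x$ amounts to rescaling $F$. Section 4 shows how the norm can be optimized as well. Running times count real arithmetic operations and evaluations of $F$ and of standard scalar functions.

### 3.1 Algorithm Description

Set $J=\lceil L^4\rceil$, $\delta=L/(sJ)$, and $\beta=\delta^{-1/2}$. For a target level $\tau$ and a time $t\ge0$, define
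$$\Psi(u,t)=-\log\mathbb E\exp\Big(-\beta\big(F(u+\sqrt{(1-t)_+}\,g)-\tau\big)_+\Big),$$
$$\Pi(u,t)=\Psi(u,t)-st,\qquad c(t,j)=\sqrt{(1-t)_+-(1-t-j\delta)_+}.$$
The function $\Psi$ is nonnegative and $\beta$-Lipschitz in $u$.

> **Algorithm 1: one pass of SmoSP**
>
> **input:** $F$, $A$, $s$, $\tau$
>
> **initialize:** $x=0$, $t=0$, and disjoint index blocks $B_1,\dots,B_s$ of size $\lfloor p/s\rfloor$
>
> **for** $i=1,\dots,s$:
>
> - **score:** evaluate $\Pi(Ax+c(t,j)A_l,\ t+j\delta)$ to within $\pm1$, for all $l\in B_i$ and $0\le j\le J$
> - **select:** take the pair $(l,j)$ with the lowest score
> - **update:** $x_l\leftarrow c(t,j)$, then $t\leftarrow t+j\delta$
>
> **output:** $x$

Throughout the pass $\|x\|^2=\min\{t,1\}$. SmoSP runs the pass for every $\tau$ in a grid of spacing $\sqrt{s/L}$ that covers
$$\big[F(0)-2\sqrt n-\sqrt{2sL},\ F(0)+2\sqrt n\big].$$
It returns the unit-norm output $\hat x$ of least cost. Each pass uses $O(pL^4)$ evaluations of $\Psi$.

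**Variants.** We use two modifications.

1. *Withheld columns.* Prescribed columns are removed from their blocks. The null move $j=0$ remains available at every step.
2. *Correlated columns.* Suppose the rows have a known covariance $\Sigma$ with unit diagonal. Corollary 1.2 of Youssef (2014), applied to $\Sigma^{1/2}$, gives in deterministic polynomial time a set $T$ with $|T|\ge p/(9L^2\|\Sigma\|)$ whose principal submatrix satisfies $\|\Sigma_T^{1/2}-I\|\le1/L$. We run SmoSP on $A_T\Sigma_T^{-1/2}$, where $A_T$ consists of the columns in $T$, and rescale its output so that $\hat x^{\mathrm T}\Sigma\hat x=1$.

### 3.2 Benchmarks for the Optimal Value

**Definition 1 (Gaussian quantile).** For $z\ge0$ let
$$Q_F(z)=\inf\{\tau:\ \Pr\{F(g)\le\tau\}\ge\Phi(-z)\}.$$

In statistical problems the cost depends on the design through the labels. For these problems we use the following model.

**Assumption.** The pairs $(a_i,y_i)$ are independent and $a_i\sim N(0,I_p)$. The label $y_i$ is drawn from a fixed conditional law given $\langle a_i,\theta\rangle$. The unit vector $\theta$ has support $S$ of size $k\le s$. The cost is
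$$f(x)=\frac1n\sum_{i=1}^n\ell(\langle a_i,x\rangle,y_i),$$
where the fixed loss $\ell$ is $1$-Lipschitz in its first argument and $\mathbb E|\ell(0,y_1)|<\infty$. Limits are taken with $s\to\infty$, $L\to\infty$, and $n\asymp sL$.

Let $(Z,Y)$ have the law of $(\langle a_1,\theta\rangle,y_1)$, and let $Z'$ and $G$ be further independent standard normal variables.

**Definition 2 (Limiting risk).** Let
$$\Lambda(b;\mu,\nu,\rho)=\mathbb E\log\mathbb E_G\,e^{-b\,\ell(\mu Z+\nu Z'+\rho G,\,Y)},\qquad D(\mu,\nu,\rho;R)=\sup_{b>0}\frac{-\Lambda(b;\mu,\nu,\rho)-R}{b},$$
$$V(c,R)=\min_{|\alpha|\le1}D\big(\alpha c,\ |\alpha|\sqrt{1-c^2},\ \sqrt{1-\alpha^2};\ R\big).$$
For $0\le j\le k$ put $c_j=\|\theta_{[j]}\|$, $R_j=(s-j)L/n$, and $V_j=V(c_j,R_j)$.

Thus $V_j$ corresponds to spending $j$ coordinates on the signal and $s-j$ on the other features. The function $D$ is a distortion-rate function for a Gaussian codebook (cf. Dembo and Kontoyiannis, 2002).

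To locate the signal we use marginal correlations, as do Plan and Vershynin (2013). Fix a function $\zeta$ with $|\zeta|\le1$ and $\kappa=\mathbb E[Z\zeta(Y)]\ge0$. Let $\tilde\theta$ keep those entries of $\xi=\frac1n\sum_i\zeta(y_i)a_i$ whose magnitude exceeds $\sqrt{2L/n}$. The number of *detectable* entries of $\theta$ is
$$k_0=\#\{l:\ \kappa|\theta_l|\ge2\sqrt{L/n}\}.$$

Let $\operatorname{rd}(v)$ round each entry of $v$ toward zero to a multiple of $1/(L\sqrt s)$. This moves an $s$-sparse vector by at most $1/L$. For $\|w\|\le1$ put $\rho_w=\sqrt{1-\|w\|^2}$ and
$$F_w(u)=n^{-1/2}\sum_{i=1}^n\ell(\langle a_i,w\rangle+\rho_wu_i,\ y_i).\tag{2}$$
This cost is separable and $1$-Lipschitz.

*Warm-started SmoSP* tries every $0\le j<s$ and every multiple $\alpha$ of $1/L$ in $[-1,1]$. It sets $w=\operatorname{rd}(\alpha\tilde\theta_{[j]}/\|\tilde\theta_{[j]}\|)$, with $0/0=0$. It then runs SmoSP on $F_w$ with sparsity $s-j$, withholding the support of $w$, to obtain $x$. It returns the best of the candidates $w+\rho_wx\in\mathcal S_s$.

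### 3.3 Main Theorems

**Theorem 1.** *There are absolute constants $C$ and $L_0$ such that the following holds for all $n,p,s\ge1$ with $L\ge L_0$. Let $F$ be any $1$-Lipschitz function. Let the rows of $A$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal and $\|\Sigma\|\le L$. With probability at least $1-L^{-s}$, the output $\hat x$ of SmoSP is $s$-sparse, satisfies $\hat x^{\mathrm T}\Sigma\hat x=1$, and obeys*
$$Q_F(\sqrt{2sL})-C\Delta\ \le\ \min_{\|x\|_0\le s,\ x^{\mathrm T}\Sigma x=1}F(Ax)\ \le\ F(A\hat x)\ \le\ Q_F(\sqrt{2sL})+C\Delta .$$
*SmoSP runs in deterministic polynomial time if $F(u)=\sum_iF_i(u_i)$, and in randomized polynomial time if $F$ is convex.*

**Remark 1.** The order $\Delta$ of the deviation from $Q_F(\sqrt{2sL})$ cannot be improved. Take $\Sigma=I$ and $F(u)=u_1$. Then $Q_F(z)=-z$, and the minimum is $-\|(a_1)_{[s]}\|$. With $r^2=2L-\log L$,
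$$\|(a_1)_{[s]}\|^2\le sr^2+\sum_l(a_{1l}^2-r^2)_+ .$$
The last sum has mean at most $4p\,\Phi(-r)\le Cs$. So with probability $1-O(1/\log L)$ the left side is at most $s(2L-\frac12\log L)$. The minimum then exceeds $-\sqrt{2sL}$ by a constant multiple of $\Delta$.

**Remark 2.** Arbitrary targets are covered by taking $F$ to be a distance function. For $\Sigma=I$, Lemma 2 shows that Algorithm 1 comes within $\sqrt{s/L}$ of any fixed closed set of Gaussian measure at least $(sL^{13}/p)^s$, with probability at least $1-e^{-sL^2}$.

**Theorem 2.** *Under the Assumption, warm-started SmoSP runs in polynomial time, and its output $\hat x$ satisfies*
$$\min_{x\in\mathcal S_s}f(x)=\min_{0\le j\le k}V_j+o_P(1),\qquad f(\hat x)\le\min_{0\le j\le k_0}V_j+o_P(1).$$
*In particular, if $\|\theta-\theta_{[k_0]}\|\to0$, then $f(\hat x)-\min_{\mathcal S_s}f\to0$ in probability.*

**Remark 3.** If $\kappa>0$, then $\|\theta-\theta_{[k_0]}\|^2\le4kL/(\kappa^2n)$. So the last condition holds for every $\theta$ with $k=o(s)$. It also holds for any $k\le s$ when all nonzero entries are detectable. The loss may be nonconvex and nonsmooth, as the ramp loss is, and it need not match the law of the labels.

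## 4 Example: Sparse Minimization of the Logistic Loss

We work under the Assumption, with $Y\in\{\pm1\}$ and $\Pr\{Y=1\mid Z\}=1/(1+e^{-\gamma Z})$ for a fixed $\gamma>0$. Let $\ell(v,y)=\log(1+e^{-yv})$ and $\zeta(y)=y$, so that $\kappa>0$.

### 4.1 The $\ell_2$-regularized loss

Bahmani et al. verify their curvature condition for $f(x)+\frac\eta2\|x\|^2$ when $\eta$ is large enough. Here every $\eta>0$ is allowed, and the global minimum is reached.

**Corollary 1.** *Suppose $\|\theta-\theta_{[k_0]}\|\to0$, and fix $\eta,\varepsilon>0$. With probability tending to one, a polynomial-time algorithm minimizes $f(x)+\frac\eta2\|x\|^2$ over all $s$-sparse vectors to within $\varepsilon$.*

*Proof.* Comparison with $x=0$ shows that a minimizer has squared norm at most $(2\log2)/\eta$. By (5) in Appendix B, $f$ is $C$-Lipschitz along $2s$-sparse directions. It therefore suffices to optimize over a fixed finite set of norms $r>0$. For each of them, apply Theorem 2 to the loss $\ell(rv,y)/r$. ∎

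### 4.2 Existence of the sparse maximum likelihood estimate

Bahmani et al. attribute the instability of unregularized GraSP at low sampling ratios to linear separability. For dense vectors the separability threshold is due to Cover (1965) and Candès and Sur (2020). Xu et al. (2025) give a replica analysis for random labels at linear sparsity. In our model the threshold is governed by the best *probit* risk,
$$H(c)=\min_{t\in\mathbb R}\mathbb E\big[-\log\Phi(tYW_c)\big],\qquad W_c=cZ+\sqrt{1-c^2}\,Z'.$$
Both labels always have positive probability, and $-\log\Phi(-r)\ge r^2/2$ for $r\ge0$. So the expectation grows quadratically in $t$, uniformly over $c\in[0,1]$. The minimizers are therefore bounded, and $H$ is continuous and positive. Jensen's inequality shows that $t=0$ is optimal when $c=0$.

**Corollary 2.** *Let $n_j=(s-j)L/H(c_j)$ and fix $\varepsilon\in(0,1)$. The following hold with probability tending to one.*

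1. *If $n\ge(1+\varepsilon)\max_{j\le k}n_j$, the logistic loss attains its minimum over $s$-sparse vectors.*
2. *If $n\le(1-\varepsilon)\max_{j\le k}n_j$, an $s$-sparse vector strictly separates the data, so no minimizer exists. If $n\le(1-\varepsilon)\max_{j\le k_0}n_j$, such a vector is found in randomized polynomial time.*

*Proof.* For part 1, apply Theorem 2 to the loss $(-yv)_+$. If $|\alpha|<1$, then as $b\to\infty$ the quantity $-\Lambda$ increases to $\mathbb E[-\log\Phi(\alpha YW_c/\sqrt{1-\alpha^2})]\ge H(c)$. Hence $D>0$ whenever $R<H(c)$. If $|\alpha|=1$, then $D=\mathbb E(-\alpha YW_c)_+>0$.

By continuity (Proposition 4), $V$ is bounded away from zero on the compact set $\{0\le R\le H(c)/(1+\varepsilon)\}$. So every $x\in\mathcal S_s$ strictly misclassifies some sample. The logistic loss is then coercive on each $s$-dimensional coordinate subspace.

For part 2, take $j$ with $n\le(1-\varepsilon)n_j$, so that $s-j\asymp s$. Passing to a subsequence, let $c_j\to c$ and let $t$ attain $H(c)$. Put
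$$w=\operatorname{rd}(t\theta_{[j]}/c_j),\qquad d=\lceil s/\sqrt L\rceil,\qquad m=s-j-d,$$
with $w=0$ if $c=0$. For a fixed margin $h>0$, the cost $F(u)=\|(h\mathbf 1-y\circ(Aw+u))_+\|$ is convex and $1$-Lipschitz. If $h$ is small, Proposition 5 gives, with probability tending to one,
$$-\log\Pr\nolimits_g\{F(g)=0\}=-\sum_i\log\Phi(y_i\langle a_i,w\rangle-h)\le(1+\varepsilon/2)\,nH(c)\le mL .$$
Thus $Q_F(\sqrt{2mL})=0$, and Lemma 4 produces $x\in\mathcal S_m$ with $F(Ax)\le C\Delta$. In other words, $y\circ(A(w+x)+e)\ge h\mathbf 1$ for some $e$ with $\|e\|\le C\Delta$.

We now use the theorem of Kashin (1977) and Garnaev and Gluskin (1984). With probability tending to one as $d\to\infty$, a uniformly random $d$-dimensional subspace of $\mathbb R^n$ contains, for every $e$, a vector $v$ with
$$\|e-v\|_\infty\le C\sqrt{(1+\log(n/d))/d}\ \|e\| .$$
Apply this to the span of the first $d$ columns of $A$. The bound is $O(L^{-1/4}\log^{3/2}L)$, which is eventually below $h$. Hence $A(w+x)+v$ has the signs of $y$, and it uses at most $j+m+d=s$ columns.

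Linear programming finds $v$. When $j\le k_0$, Lemma 5 lets us use the direction of $\tilde\theta_{[j]}$ in place of that of $\theta_{[j]}$. The algorithm tries all $j$ and a sufficiently fine fixed grid of values of $t$. ∎

## 5 Discussion and Conclusion

For Gaussian designs and $s=o(p)$, the value of a sparsity-constrained problem is a Gaussian quantile of its cost, and a greedy method attains it. Restricted convexity, smoothness, and relaxed sparsity play no role.

The results have limits. For a cost that is neither convex nor separable, the algorithm needs access to $\Psi$. We have not optimized $L_0$, which is large, and we make no claim about practical performance. When undetectable entries carry a constant share of $\theta$, Theorem 2 still gives the optimal value, but its algorithmic bound may be larger. Computational barriers are expected in related regimes (Gamarnik and Zadik, 2022), although we prove none. Extending the results to non-Gaussian designs remains open.

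## Appendix A. Iteration Analysis for Arbitrary Lipschitz Costs

Propositions 1–3 collect basic facts. Lemma 1 analyzes one step, Lemma 2 analyzes the whole algorithm, and Lemma 3 gives the matching lower bound. Throughout, $L$ exceeds a large absolute constant. Until the proof of Theorem 1, $A$ has independent standard normal entries. We use Gaussian concentration in the form
$$\mathbb E\,e^{r(\psi(g)-\mathbb E\psi(g))}\le e^{r^2/2}\qquad\text{for $1$-Lipschitz }\psi\text{ and }r\in\mathbb R.\tag{3}$$

**Proposition 1.** *The function $Q_F$ is nonincreasing and $1$-Lipschitz, and $|Q_F(0)-F(0)|\le2\sqrt n$. Moreover,*
$$\Pr\{F(g)<Q_F(z)\}\le\Phi(-z)\le\Pr\{F(g)\le Q_F(z)\}.$$

*Proof.* Monotonicity and the display follow from the definition. By Gaussian isoperimetry, the $r$-neighborhood of $\{F\le Q_F(z+r)\}$ has measure at least $\Phi(-z)$. Hence $Q_F(z)\le Q_F(z+r)+r$. The bound on the median $Q_F(0)$ holds because $\|g\|\le2\sqrt n$ with probability at least $3/4$. ∎

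**Proposition 2.** *Fix at most $e^{2sL}$ subspaces, each of dimension at most $2s$. With probability at least $1-e^{-sL}$,*
$$|F(Ax)-F(Ax')|\le C\sqrt{s/L}$$
*for all unit vectors $x,x'$ that lie in a common one of these subspaces and satisfy $\|x-x'\|\le2/L$.*

*Proof.* We begin with an argument of Schechtman (2006). For unit vectors $x,x'$, the vectors $v=(x+x')/2$ and $v'=(x-x')/2$ are orthogonal, so $Av$ and $Av'$ are independent. Given $Av$, the difference $F(Av+Av')-F(Av-Av')$ is an odd, $\|x-x'\|$-Lipschitz function of a standard Gaussian vector. By (3), the process $F(Ax)$ has sub-Gaussian increments on the unit sphere.

Take a $1/L$-net of the unit sphere of each subspace. Together the nets have at most $e^{2sL}(3L)^{2s}\le e^{3sL}$ points. Around each net point, consider the cap of radius $3/L$ in its subspace. By Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), the oscillation of the process on this cap is at most $C(\sqrt s+r)/L$ with probability at least $1-2e^{-r^2}$. Take $r^2=5sL$ and a union bound. Every pair in the statement lies in one of the caps. ∎

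**Proposition 3.** *If $F$ is separable, $\Psi$ can be evaluated to within $\pm1$ in time $\operatorname{poly}(n,s,L)$. If $F$ is convex, this can be done with failure probability $q$ in time $\operatorname{poly}(n,s,L,\log(1/q))$.*

*Proof.* Put $\sigma=\sqrt{(1-t)_+}$ and $\varphi(v)=\exp(-\beta(F(u+\sigma v)-\tau)_+)$. We must approximate $\mathbb E\varphi(g)$ within a factor $e$. Since $\log\varphi$ is $\beta$-Lipschitz, $\mathbb E\varphi(g)\ge\varphi(0)e^{-\beta\sqrt n}$. For $r=3(\beta+\sqrt n)$, inequality (3) gives
$$\mathbb E[\varphi(g);\|g\|>r]\le\varphi(0)e^{-\beta r}\,\mathbb Ee^{2\beta\|g\|}\le e^{-\beta^2}\,\mathbb E\varphi(g).$$
So we may restrict the integral to $[-r,r]^n$.

If $F$ is convex, the integrand, including the Gaussian density, is log-concave. Its logarithm is $(\beta+r\sqrt n)$-Lipschitz on the cube. Such an integral can be approximated to any fixed relative accuracy in randomized time polynomial in the dimension, the side length, and this Lipschitz constant (Applegate and Kannan, 1991). Taking the median of repeated runs reduces the failure probability to $q$.

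If $F$ is separable, each $F_i$ is $1$-Lipschitz. Round each $v_i$, and then each $F_i(u_i+\sigma v_i)-F_i(u_i)$, to a multiple of $1/(10\beta n)$. This changes $\log\varphi$ by at most $1/5$. What remains is the law of a sum of $n$ independent lattice variables, each taking polynomially many values. Repeated convolution computes it. ∎

**Lemma 1.** *Let $\lambda=L-12\log L$. For every $u\in\mathbb R^n$ and $t\ge0$ there is $j\in\{1,\dots,J\}$ such that*
$$\Pr\big\{\Pi(u+c(t,j)g,\ t+j\delta)\le\Pi(u,t)-\lambda\big\}\ge\frac{e^{-\lambda}}{124J^2}.$$

*Proof.* Let $g_1,\dots,g_J$ be independent copies of $g$, and put $\sigma_j^2=c(t,j)^2-c(t,j-1)^2\in[0,\delta]$. Define
$$U_j=u+\sum_{i\le j}\sigma_ig_i,\qquad M_j=\exp\big(\Psi(u,t)-\Psi(U_j,t+j\delta)\big).$$
Variances of independent Gaussians add, so $(M_j)$ is a positive martingale with $M_0=1$. Also, $U_j$ has the law of $u+c(t,j)g$. The probability in the statement is therefore that of the event
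$$E_j=\{M_je^{sj\delta}\ge e^\lambda\}.$$
Write $\pi=\max_{1\le j\le J}\Pr(E_j)$.

We first control large jumps. Given the past, $\log(M_j/M_{j-1})$ is a function of $g_j$ with Lipschitz constant $\beta\sigma_j\le1$. Its conditional mean is nonpositive by Jensen's inequality. By (3), the conditional second moment of $M_j/M_{j-1}$ is at most $e^2$. Hence
$$\mathbb E\big[M_j;\ M_j>30JM_{j-1}\big]\le\frac{e^2}{30J}\,\mathbb EM_{j-1}\le\frac1{4J}.\tag{4}$$

Let $N$ be the first index with $M_N\ge e^\lambda$, and set $N=\infty$ if there is none. On $\{N=j\}$, either $M_j\le30Je^\lambda$ or the event in (4) occurs. On $\{N=\infty\}$ we have $M_J<e^\lambda$. Optional stopping gives
$$1=\mathbb EM_{\min\{N,J\}}\le30Je^\lambda\Pr\{N\le J\}+\frac14+\frac12+e^\lambda\Pr\{M_J\ge\tfrac12\}.$$
Since $\{N=j\}\subseteq E_j$, we have $\Pr\{N\le J\}\le J\pi$. Since $e^{sJ\delta}=e^L\ge2e^\lambda$, we have $\{M_J\ge\frac12\}\subseteq E_J$. Thus $\frac14\le31J^2e^\lambda\pi$. ∎

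**Lemma 2.** *Allow a fixed set of at most $p/(4L)$ columns to be withheld or replaced by arbitrary fixed vectors.*

*(a) Suppose $\Pr\{F(g)\le\tau\}\ge e^{-s(L-13\log L)}$. With probability at least $1-e^{-sL^2}$, Algorithm 1 outputs $x\in\mathcal S_s$ with $F(Ax)\le\tau+\sqrt{s/L}$.*

*(b) With probability at least $1-e^{-sL^2}$, SmoSP outputs $\hat x\in\mathcal S_s$ with $F(A\hat x)\le Q_F(\sqrt{2sL})+C\Delta$.*

*Proof.* Call a block *regular* if at least half of its columns are unaltered. Half a block has at least $e^L/4$ columns, so at most $s/L$ blocks are not regular. Call a step *successful* if some available move lowers $\Pi$ by at least $\lambda$.

The unaltered columns of a block are independent of the state in which the algorithm reaches that block. By Lemma 1 and $J\le2L^4$, the conditional probability that a regular step fails is at most
$$\exp\Big(-\frac{e^{L-\lambda}}{496J^2}\Big)\le e^{-L^4/1984}\le e^{-2L^3}.$$
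So the probability that more than $s/L$ regular steps fail is at most $2^se^{-2sL^2}\le e^{-sL^2}$. Outside this event, at least $s-2s/L$ steps are successful.

The selected move is within $2$ of the best move, and the null move is available. Therefore each step raises $\Pi$ by at most $2$, and each successful step lowers it by at least $\lambda-2$. Initially $\Pi(0,0)\le-\log\Pr\{F(g)\le\tau\}$. The final state thus satisfies
$$\Psi(Ax,t)-st\le s(L-13\log L)+2s-(s-2s/L)\lambda\le4s-s\log L<-s .$$
Since $\Psi\ge0$, it follows that $t>1$. Hence $\|x\|=1$ and $\Psi(Ax,t)=\beta(F(Ax)-\tau)_+$. Moreover $t\le sJ\delta=L$, so $\Psi(Ax,t)\le sL$. Dividing by $\beta\ge\sqrt{sL^3}$ proves (a).

For (b), let $z_0^2=2s(L-14\log L)$. Then
$$\Phi(-z_0)\ge\frac{e^{-z_0^2/2}}{6z_0}\ge e^{-s(L-13\log L)}.$$
By Proposition 1, the grid contains a level $\tau\in[Q_F(z_0),Q_F(z_0)+\sqrt{s/L}]$, and part (a) applies to it. Finally,
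$$Q_F(z_0)-Q_F(\sqrt{2sL})\le\sqrt{2sL}-z_0\le C\Delta.\qquad∎$$

**Lemma 3.** *Let $1\le m\le s$, and fix at most $\binom pm$ subspaces of dimension at most $m$. With probability at least $1-2L^{-4s}$, every unit vector $x$ in their union satisfies*
$$F(Ax)\ge Q_F\big(\sqrt{2mL+12s\log L}\big)-C\sqrt{s/L}.$$

*Proof.* We have $\log\binom pm\le mL+m\log(es/m)\le mL+s$. So $1/L$-nets of the unit spheres of the subspaces have at most $e^{mL+s}(3L)^s\le e^{mL}L^{2s}$ points in total. At each net point, $Ax$ is standard Gaussian. By Proposition 1, $F(Ax)$ falls below the stated quantile with probability at most $e^{-mL}L^{-6s}$. Take a union bound, and pass from the nets to the spheres by Proposition 2. ∎

***Proof of Theorem 1.*** Write $A=W\Sigma^{1/2}$ with $W$ standard Gaussian. Apply Lemma 3 to $W$, with $m=s$ and the subspaces $\Sigma^{1/2}\mathbb R^I$, $|I|=s$. Since $\sqrt{2sL+12s\log L}-\sqrt{2sL}\le C\Delta$, Proposition 1 gives the lower bound.

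For $\Sigma=I$ the upper bound is Lemma 2(b). In general, $W'=A_T\Sigma_T^{-1/2}$ is standard Gaussian, and $L-4\log L\le\log(|T|/s)\le L$. Lemma 2(b) and Proposition 1 yield an $s$-sparse unit vector $x$ with
$$F(W'x)\le Q_F(\sqrt{2sL})+C\Delta .$$
The rescaled output satisfies $A\hat x=W'x'$, where $x'=\Sigma_T^{1/2}x/\|\Sigma_T^{1/2}x\|$ and $\|x-x'\|\le2/L$. Both $x$ and $x'$ lie in one of the at most $\binom ps\le e^{2sL}$ subspaces $\mathbb R^I+\Sigma_T^{1/2}\mathbb R^I$. By Proposition 2, their costs differ by at most $C\sqrt{s/L}$.

Proposition 3 gives the running times. In the convex case we choose $q$ so that all evaluations are accurate with probability at least $1-L^{-4s}$. The failure probabilities sum to less than $L^{-s}$. ∎

## Appendix B. Analysis for Costs That Depend on the Design

Proposition 4 describes the limiting risk, and Proposition 5 is a uniform law of large numbers. Lemma 4 makes the guarantee for SmoSP uniform over starting points, and Lemma 5 analyzes the screening step. Together they yield Theorem 2.

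The Assumption is in force throughout. Since $sL=O(n)$, the standard bound on the norm of a Gaussian matrix and a union bound over supports show that, with probability tending to one,
$$\|Av\|\le C\sqrt n\,\|v\|\qquad\text{for all $2s$-sparse }v.\tag{5}$$

Let $\mathcal W_B$ be the set of $s$-sparse vectors $w$ with $w=\operatorname{rd}(w)$ and $\|w\|\le B$. For fixed $B$, a volume comparison shows that at most $(CL)^s$ of them are supported in a given set of size $s$. Hence $|\mathcal W_B|\le e^{2sL}$ eventually.

**Proposition 4.** *Consider a compact set of arguments with $0\le\rho\le1$ and $R\ge0$.*

*(a) Up to any prescribed uniform error, the supremum defining $D$ may be restricted to a fixed finite set of values of $b$. The functions $D$ and $V$ are continuous, and nonincreasing in $R$.*

*(b) If $\mu^2+\nu^2+\rho^2=1$ and $|\mu|\le c\sqrt{\mu^2+\nu^2}$ with $c\in[0,1]$, then $D(\mu,\nu,\rho;R)\ge V(c,R)$. The minimum defining $V(0,R)$ is attained at $\alpha=0$.*

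*Proof.* Let $\bar\ell=\mathbb E\,\ell(\mu Z+\nu Z'+\rho G,Y)$. The function $-\Lambda(b)/b$ is nonincreasing for $b>0$. By Jensen's inequality and (3), it lies in $[\bar\ell-b/2,\bar\ell]$. Restricting $b$ to $[\varepsilon,1/\varepsilon]$ therefore lowers the supremum by at most $\varepsilon(1+R)$. Since $\Lambda$ is jointly continuous, (a) follows.

For (b), let $\alpha=\mu/c$, or $\alpha=0$ if $c=0$. Then $\nu_0^2=\alpha^2-\mu^2\le\nu^2$. Split $\nu Z'$ into independent Gaussian parts of variances $\nu_0^2$ and $\nu^2-\nu_0^2$. Move the expectation over the second part inside the logarithm. Jensen's inequality gives
$$\Lambda(b;\mu,\nu,\rho)\le\Lambda\big(b;\alpha c,\nu_0,\sqrt{1-\alpha^2}\big),$$
which proves both claims. ∎

**Proposition 5.** *Suppose $|\psi(v,y)-\psi(v',y)|\le C(1+|v|+|v'|)|v-v'|$ and $\mathbb E|\psi(0,Y)|<\infty$. Fix $B$ and a sequence $\varepsilon_n\to0$. Uniformly over $s$-sparse $w$ with $\|w\|\le B$ and $\|w|_{S^c}\|\le\varepsilon_n$,*
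$$\frac1n\sum_i\psi(\langle a_i,w\rangle,y_i)=\mathbb E\,\psi(\mu_wZ+\nu_wZ',Y)+o_P(1),$$
*where $\mu_w=\langle w,\theta\rangle$ and $\nu_w^2=\|w\|^2-\mu_w^2$.*

*Proof.* The expectation on the right is the mean of each summand. By (5) and the Cauchy–Schwarz inequality, both the average and its mean are $C$-Lipschitz between bounded $s$-sparse vectors. So we may replace $w$ by $w|_S$, and then by a point of an $\varepsilon$-net of the ball in $\mathbb R^S$. For fixed $\varepsilon$ this net has $e^{O(k)}=e^{o(n)}$ points.

The variables $\psi(\langle a_i,w\rangle,y_i)-\psi(0,y_i)$ are uniformly sub-exponential, so Bernstein's inequality and a union bound apply. The ordinary law of large numbers handles $\psi(0,y_i)$. Finally let $\varepsilon\to0$. ∎

We apply this to $\psi(v,y)=\log\mathbb E_Ge^{-b\ell(v+\rho G,y)}$. This function is $|b|$-Lipschitz in $v$. It is also Lipschitz in $\rho\in[0,1]$, with constant $|b|\,\mathbb E[|G|e^{|bG|}]/\mathbb Ee^{-|bG|}$, so a finite grid gives uniformity in $\rho$. For each fixed $b\in\mathbb R$, and uniformly over the same $w$ with $B=1$, the cost (2) therefore satisfies
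$$\Lambda_n(b;w):=\frac1n\log\mathbb E_g\,e^{-b\sqrt nF_w(g)}=\Lambda(b;\mu_w,\nu_w,\rho_w)+o_P(1).\tag{6}$$

**Lemma 4.** *Fix $B$. Attach to each $w\in\mathcal W_B$ a $1$-Lipschitz cost $F^w$ determined by $w$, $Aw$, and $y$. With probability tending to one, the following holds for all $w\in\mathcal W_B$ and all integers $m\in[s/\sqrt L,s]$. SmoSP with sparsity $m$, withholding $\operatorname{supp}(w)$, returns $x\in\mathcal S_m$ with*
$$F^w(Ax)\le Q_{F^w}(\sqrt{2mL})+C\Delta .$$

*Proof.* Fix $w$ and $m$. Condition on $y$ and on the at most $2s$ columns in $S\cup\operatorname{supp}(w)$. The cost is then fixed, and the other columns remain independent standard Gaussian vectors. Lemma 2(b) applies with $m$ in place of $s$ and $\log(p/m)\in[L,2L]$ in place of $L$. It gives the stated bound except with probability $e^{-mL^2}\le e^{-sL^{3/2}}$. There are at most $se^{2sL}$ pairs $(w,m)$, so a union bound finishes the proof. ∎

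**Lemma 5.** *Suppose $\kappa>0$. Uniformly over $j\le k_0$,*
$$\|\tilde\theta_{[j]}|_{S^c}\|=o_P(1),\qquad\|\tilde\theta_{[j]}\|=\kappa c_j+o_P(1),\qquad\langle\tilde\theta_{[j]},\theta\rangle=\kappa c_j^2+o_P(1).$$

*Proof.* We have $\mathbb E\xi=\kappa\theta$, and each entry of $\xi$ has variance at most $1/n$. Hence $\mathbb E\|(\xi-\kappa\theta)|_S\|^2\le k/n\to0$. Given $y$, the entries outside $S$ are centered Gaussians of variance at most $1/n$. Thus
$$\mathbb E\|\tilde\theta|_{S^c}\|^2\le\frac pn\,\mathbb E\big[G^2;|G|>\sqrt{2L}\big]\le\frac{Cs\sqrt L}{n}\to0 .$$
If a detectable entry $l$ is discarded, then $|\xi_l|\le\kappa|\theta_l|/\sqrt2$, so $\kappa|\theta_l|\le4|\xi_l-\kappa\theta_l|$. Let $T$ consist of the detectable entries and the retained entries of $S$. The preceding bounds give $\|\tilde\theta-\kappa\theta|_T\|=o_P(1)$.

The map $v\mapsto\|v_{[j]}\|$ is $1$-Lipschitz, and $T$ contains the $j$ largest entries of $\theta$. This gives the second claim. With $I=\operatorname{supp}(\tilde\theta_{[j]})$, we also have $\|\tilde\theta_{[j]}-\kappa\theta|_{I\cap T}\|=o_P(1)$. The other two claims follow, since $\langle\theta|_{I\cap T},\theta\rangle=\|\theta|_{I\cap T}\|^2$. ∎

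***Proof of Theorem 2.*** The running time follows from Proposition 3.

*Lower bound.* Condition on $y$ and on the columns in $S$. Apply Lemma 3 to the remaining columns, for each $m\le s$ and each cost $F_w$ with $w\in\mathcal W_1$ supported in $S$. The total failure probability is at most $2s(CL)^sL^{-4s}\to0$.

Take any $x\in\mathcal S_s$, and let $j$ be the number of its nonzero entries in $S$. Put $w=\operatorname{rd}(x|_S)$ and $m=\max\{s-j,1\}$. Write $x|_{S^c}=\rho x'$, where $\rho\ge0$ and $x'\in\mathcal S_m$ is supported outside $S$. Then $|\rho-\rho_w|\le\sqrt{2/L}$. By (5) and Lemma 3, uniformly in $x$,
$$f(x)\ge n^{-1/2}F_w(Ax')-o(1)\ge n^{-1/2}Q_{F_w}(z)-o(1),$$
where $z^2=2mL+12s\log L$, so that $\Phi(-z)=e^{-n(R_j+o(1))}$.

For each $b>0$, Proposition 1 and Markov's inequality give
$$\Phi(-z)\le\exp\big(b\sqrt n\,Q_{F_w}(z)+n\Lambda_n(b;w)\big).$$
Together with (6) and Proposition 4(a), this yields $f(x)\ge D(\mu_w,\nu_w,\rho_w;R_j)-o_P(1)$. Since $w$ is $j$-sparse, $|\mu_w|\le c_j\|w\|$. Proposition 4(b) now gives $f(x)\ge V_j-o_P(1)$, uniformly in $x$.

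*Upper bounds.* Let $j$ minimize $V_j$, over $j\le k$ for the first claim and over $j\le k_0$ for the second. Replacing $j$ by $\min\{j,\lfloor(1-\varepsilon)s\rfloor\}$ does not decrease $R_j$, and eventually decreases $c_j^2$ by at most $2\varepsilon$. By Proposition 4(a), we may therefore assume $j\le(1-\varepsilon)s$ for a fixed $\varepsilon>0$.

It suffices to prove each bound along a further subsequence of any given subsequence. So assume that $c_j\to c$ and $R_j\to R>0$. Assume also that the convergence in Lemma 5, and in (6) for rational $b$, is almost sure.

Let $\alpha$ attain $V(c,R)$. If $c=0$, take $\alpha=0$ and $w=0$. Otherwise choose grid values $\alpha_n\to\alpha$ and take
$$w=\operatorname{rd}(\alpha_n\theta_{[j]}/c_j)\quad\text{for the first claim},\qquad w=\operatorname{rd}(\alpha_n\tilde\theta_{[j]}/\|\tilde\theta_{[j]}\|)\quad\text{for the second}.$$
In every case $w\in\mathcal W_1$ is $j$-sparse, and $\|w|_{S^c}\|\to0$, $\|w\|\to|\alpha|$, and $\mu_w\to\alpha c$. For the second claim this uses Lemma 5. By (6) and convexity in $b$,
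$$\Lambda_n(b;w)\to\Lambda(b):=\Lambda\big(b;\alpha c,|\alpha|\sqrt{1-c^2},\sqrt{1-\alpha^2}\big)\qquad\text{for all }b\in\mathbb R .$$

The limit is finite and differentiable on $\mathbb R$, by dominated convergence. We apply the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) conditionally on the data. It shows that $n^{-1/2}F_w(g)$ satisfies a large deviation principle at speed $n$, with convex rate function
$$I(\tau)=\sup_{b\in\mathbb R}\big(-b\tau-\Lambda(b)\big).$$

Write $V=V(c,R)$ and $\bar\ell=-\Lambda'(0)\ge V$. Then $I(\bar\ell)=0$. Also $I(V)\le R$: the terms with $b>0$ are at most $R$ by the definition of $D$, and those with $b\le0$ are at most $|b|(V-\bar\ell)\le0$. Since $I$ is convex and $R>0$, every $\tau>V$ satisfies $\inf_{\tau'<\tau}I(\tau')<R$. Hence, eventually,
$$\Pr\nolimits_g\{n^{-1/2}F_w(g)<\tau\}\ge e^{-nR_j}\ge\Phi\big(-\sqrt{2(s-j)L}\big).$$
It follows that $n^{-1/2}Q_{F_w}(\sqrt{2(s-j)L})\le V+o(1)$.

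Lemma 4 holds simultaneously for all starting points, so it applies to our data-dependent $w$. It gives $x\in\mathcal S_{s-j}$, with support disjoint from that of $w$, such that
$$f(w+\rho_wx)=n^{-1/2}F_w(Ax)\le V_j+o_P(1).$$
The vector $w+\rho_wx$ lies in $\mathcal S_s$, which completes the first claim. For the second claim, it is one of the candidates examined by warm-started SmoSP.

Finally, suppose $\|\theta-\theta_{[k_0]}\|\to0$. For $j>k_0$ we have $c_j=c_{k_0}+o(1)$ uniformly, and $R_j\le R_{k_0}$. Proposition 4(a) gives $V_j\ge V_{k_0}-o(1)$. The two minima in the theorem therefore agree up to $o(1)$. ∎
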